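# Sharp stability of multiobjective stochastic programs with linear recourse via low-dimensional projections

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far a multiobjective stochastic program with piecewise linear integrands is controlled by low-dimensional projections of its probability measure. Let $m$ be the least integer such that the piecewise linear functions involved are linear combinations of maxima of $m+1$ affine functions. Suppose that the feasible set is compact and the measure has a finite moment of some order $p>1$. If all $k$-dimensional projections are perturbed by at most $\delta$ in the Wasserstein metric, then the objectives change by $O(\delta\ln^{\kappa}(1/\delta))$, where $\kappa=2\lceil (m-k)/2\rceil$ for $k<m$ and $\kappa=0$ otherwise. For $m\ge1$, the optimal values attain this order in every program with random right-hand side and a positive continuous density. For convex programs with random right-hand side, strongly convex expectations and a bounded, sufficiently decaying density, the properly efficient set moves by $O(\sqrt\delta)$, without a logarithm and already for $k=1$. The method also gives a sharp Cramér–Wold estimate for distribution functions with bounded marginal densities and a finite first moment.

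**Keywords** Stochastic multiobjective optimization · Linear recourse · Stability · Sliced Wasserstein metric · Cramér–Wold theorem

**Mathematics Subject Classification** 90C15 · 90C29 · 60E15

## 1 Introduction

Let $\xi$ be an $s$-dimensional random vector with distribution function $F$ and probability measure $P_F$. Let $X\subset R^n$ be a nonempty compact set, and let $g_1,\dots,g_l$ be real functions on $X\times R^s$. We consider the problem

$$\text{Find}\quad \min \mathsf E_F\, g_i(x,\xi),\quad i=1,\dots,l,\quad\text{subject to}\quad x\in X. \tag{1}$$

In practice $F$ is replaced by another distribution function $G$, for example an empirical one. The classical error estimates use the Wasserstein distance in $R^s$ [see e.g., Römisch and Schulz (1993), Römisch (2003)]. They deteriorate with the dimension, because an absolutely continuous measure is at distance at least $cN^{-1/s}$ from every measure with $N$ atoms.

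Kaňková (2016) sought to avoid this loss by a reduction to dimension one, where even heavy tails are well understood. Her estimates of values and efficient sets rest on the inequality

$$|\mathsf E_F\, g(x,\xi)-\mathsf E_G\, g(x,\xi)|\le C\sum_{j=1}^s\int_{-\infty}^\infty|F_j(t)-G_j(t)|\,dt \tag{2}$$

for integrands that are Lipschitz in $z$. Here $F_j,G_j$ are the marginals [Proposition 4 there, quoted from Kaňková and Houda (2006)].

Inequality (2) holds if $g$ is separable in $z$, or if $F$ and $G$ have a common copula. It fails in general. The uniform distributions on $\{(0,0),(1,1)\}$ and on $\{(0,1),(1,0)\}$ have the same marginals, but give different expectations to $x^2+|z_1-z_2|$.

The question behind (2) remains: to what extent do one-dimensional distributions control a stochastic program? The Cramér–Wold theorem suggests using all projections instead of the marginals. Call a Lipschitz function *$k$-ridge* if it depends on at most $k$ linear forms, and put

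$$d_k(F,G)=\sup\{|\mathsf E_F f-\mathsf E_G f|:\ f\text{ is $k$-ridge on }R^s,\ \operatorname{Lip}f\le1\},\qquad 1\le k\le s .$$

This is the largest Wasserstein distance between $k$-dimensional orthogonal projections of the two measures [cf. Paty and Cuturi (2019)]. Thus $d_s$ is the Wasserstein distance itself. If $F_\theta$ denotes the distribution function of $\langle\theta,\xi\rangle$, then

$$d_1(F,G)=\sup_{|\theta|=1}\int|F_\theta(t)-G_\theta(t)|\,dt .$$

General comparison theorems give only Hölder estimates. For measures on a ball, Bobkov and Götze (2024) prove $d_s\le Cd_1^{2/(s+2)}$, and empirical measures show that no exponent above $2/s$ is possible. Carlier et al. (2025) treat the distance averaged over directions. Distances adapted to a given program are studied by Henrion and Römisch (2022) and by Peyrousset and Tran (2026), but they are not defined through projections.

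We answer the question for piecewise linear integrands, which include those of two-stage linear programs with complete fixed recourse and deterministic costs. The answer depends on one integer, the *order* $m$ (Definition 1), through

$$\kappa(m,k)=\begin{cases}2\lceil (m-k)/2\rceil,&k<m,\\ 0,&k\ge m.\end{cases} \tag{3}$$

Under a moment condition, $d_k(F,G)\le\delta$ implies that the objectives differ by at most $C\delta\ln^{\kappa(m,k)}(1/\delta)$. For $m\ge 1$, this is the exact order for the optimal values of every program with random right-hand side and a positive continuous density (Theorem 1). With one-dimensional projections the modulus is therefore $\delta$ for $m=1$, $\delta\ln^2(1/\delta)$ for $m=2,3$, $\delta\ln^4(1/\delta)$ for $m=4,5$, and so on.

Efficient sets behave better. For convex programs with random right-hand side, strong convexity and an upper bound on the density give the estimate $C\sqrt{d_1(F,G)}$, whatever the order (Theorem 2). For this class it is the square-root estimate sought by Kaňková (2016), with projections in place of marginals.

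Several ingredients come from earlier work. The algebra of sign functions in Sect. 2.2, including the use of flags, is due to Varchenko and Gelfand (1987). The order was studied by Wang and Sun (2005) and characterized geometrically by Koutschan et al. (2024). Zaitsev (1998) showed that bivariate distribution functions can stay apart while all their projections become uniformly close, and Proposition 6 quantifies this phenomenon in all dimensions. Powers of the logarithm are familiar from Fourier transforms of polyhedra [see Brandolini et al. (1997)], which suggest an upper bound with the power $s$ when $k=1$. To our knowledge, the exact power (3) and the estimate of the efficient set are new.

Section 2 contains definitions and auxiliary assertions. Section 3 analyzes a single integrand. The main theorems are in Sect. 4, two examples in Sect. 5, and a discussion in Sect. 6.

## 2 Definitions and auxiliary assertions

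All distributions have a finite first moment. The symbol $|\cdot|$ denotes the Euclidean norm, $\|\sigma\|$ the total variation of a measure, and $\Delta$ the Hausdorff distance. Throughout,

$$0<\varepsilon\le 1/\mathrm e,\qquad L=\ln(1/\varepsilon).$$

Positive constants $C,c$ may depend on the dimensions, the problem and $F$. They never depend on $\varepsilon$, $\delta$, $G$, $x$ or the sample size.

### 2.1 Multiobjective problems and their characteristics

A function is *piecewise linear* if it is continuous and is affine on each of finitely many polyhedra covering the space.

**Definition 1** The *order* of a piecewise linear function $\Phi$ is the least $m$ such that $\Phi$ is a finite linear combination of functions $\max(b_0,\dots,b_m)$ with affine $b_j$.

On $R^d$ the order is at most $d$ [Wang and Sun (2005)]. We use the following assumptions on the integrands.

- **A.1** $g_i(x,z)=f_i(x)+\Phi_i(A_i(x)z+w_i(x))$, where $\Phi_i$ is piecewise linear, and the function $f_i$, the matrix $A_i$ and the vector $w_i$ are continuous on $X$. We denote by $m$ the largest order of the $\Phi_i$.
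- **A.2** (random right-hand side) A.1 holds in the form $g_i(x,z)=f_i(x)+\Phi_i(z-T_ix)$ with constant matrices $T_i$.
- **A.3** The set $X$ and all $g_i(\cdot,z)$ are convex. For some $\rho>0$, all functions $\mathsf E_F\,g_i(x,\xi)-\rho|x|^2$ are convex on $X$.

A.3 requires strong convexity only of the expectations under $F$. For sufficient conditions in recourse models see Schulz (1994). The assumptions on the distribution are as follows.

- **B.1** $\mathsf E_F|\xi|^p<\infty$ for some $p>1$.
- **B.2** $P_F$ has a positive continuous density on $R^s$.
- **B.3** $P_F$ has a density bounded by $C(1+|z|)^{-s}$.

All three hold for nondegenerate normal distributions and for nondegenerate elliptical stable distributions with index in $(1,2)$.

Let $\Lambda$ be the set of $\lambda\in R^l$ with positive components summing to one. Put

$$\mathcal G(F)=\{(\mathsf E_F\,g_i(x,\xi))_{i=1}^l:x\in X\},\qquad \varphi^\lambda(F)=\min_{x\in X}\sum_i\lambda_i\mathsf E_F\,g_i(x,\xi),$$

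$$\mathcal E(F,G)=\max_i\max_{x\in X}|\mathsf E_F\,g_i(x,\xi)-\mathsf E_G\,g_i(x,\xi)|.$$

The definitions give

$$\sup_{\lambda\in\Lambda}|\varphi^\lambda(F)-\varphi^\lambda(G)|\le\Delta[\mathcal G(F),\mathcal G(G)]\le\sqrt l\,\mathcal E(F,G). \tag{4}$$

Let $\bar{\mathcal X}(F)$ denote the set of properly efficient points of (1).

**Proposition 1** (Geoffrion (1968)) *If $X$ and the objectives are convex, then $\bar{\mathcal X}(F)$ is the set of points at which $\varphi^\lambda(F)$ is attained for some $\lambda\in\Lambda$.*

Assume A.3, and let $x$ and $x'$ attain $\varphi^\lambda(F)$ and $\varphi^\lambda(G)$. Quadratic growth at $x$ and optimality of $x'$ give

$$\rho|x-x'|^2\le\sum_i\lambda_i(\mathsf E_F-\mathsf E_G)[g_i(x',\xi)-g_i(x,\xi)]\le2\mathcal E(F,G). \tag{5}$$

### 2.2 Signs of affine functions

For nonconstant affine functions $a_1,\dots,a_q$, put $S_I=\prod_{i\in I}\operatorname{sgn}a_i$. Let $\Omega$ be the set where no $a_i$ vanishes. Call $I$ *independent* if the gradients of the $a_i$, $i\in I$, are linearly independent.

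**Proposition 2** (cf. Varchenko and Gelfand (1987)) *The following assertions hold on $\Omega$.*

1. *Every $S_I$ is a linear combination of functions $S_J$ with $J\subset I$ independent.*
2. *If $I\ne\emptyset$ and $\sum_{i\in I}\alpha_ia_i=0$ with all $\alpha_i\neq0$, then $\sum_J\pm S_J=0$ for suitable signs. Here $J$ runs either over all even or over all odd subsets of $I$.*
3. *If the $a_i$ are linear, the combination in assertion 1 can be chosen with $|J|\equiv|I|\pmod2$ and with coefficients bounded in terms of $|I|$ only.*

*Proof* If $I$ is dependent, there are a nonempty $I'\subset I$ and nonzero $\alpha_i$ such that $\sum_{i\in I'}\alpha_ia_i$ is a nonpositive constant. The terms cannot all be positive, so

$$\prod_{i\in I'}(1+\operatorname{sgn}\alpha_i\operatorname{sgn}a_i)=0\quad\text{on }\Omega .$$

Expanding and multiplying by $S_{I\setminus I'}$ expresses $S_I$ through proper subsets of $I$. Induction gives assertion 1.

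If the constant is zero, the identity also holds with $-\alpha_i$ in place of $\alpha_i$. The sum and the difference of the two identities give assertion 2. For linear $a_i$ the constant is always zero, so the induction can use the relation with the parity of $|I'|$. This gives assertion 3. □

Define

$$Z_\varepsilon=\{t\in R^m:\ \varepsilon^{4r}\le|t_r|\le\varepsilon^{4r-3},\ r=1,\dots,m\}.$$

On this set $|t_1|\le\varepsilon$ and $|t_{r+1}|\le\varepsilon|t_r|$.

**Proposition 3** *Let $\Phi$ be piecewise linear on $R^s$, of order $m\ge1$.*

1. *There are nonconstant affine functions $a_1,\dots,a_q$ and vectors $c_I$ such that $\nabla\Phi=\sum c_IS_I$ on $\Omega$. The sum is over independent $I$ with $|I|\le m$.*
2. *There are a unit vector $e$, an affine map $z:R^m\to R^s$ and a multilinear polynomial $Q$ of degree exactly $m$ with the following property. For all small $\varepsilon$ and all $t\in Z_\varepsilon$,*
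$$\partial_e\Phi=Q(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_m)$$
*on the ball of radius $2\varepsilon^{4m+1}$ about $z(t)$.*

*Proof* Fix a representation as in Definition 1, and delete repeated functions from each maximum. Let the $a_j$ be the nonconstant differences of functions in the same maximum. On $\Omega$ the gradient of a maximum equals $\sum_i\nabla b_i\prod_{j\ne i}1_{\{b_i>b_j\}}$. This has degree at most $m$ in the signs, so Proposition 2 gives assertion 1.

Choose $e$ with $\partial_ea_j\ne0$ for all $j$, and rescale so that $\partial_ea_j=1$. We first show that $\partial_e\Phi$ has no representation of degree below $m$ in the signs. Otherwise

$$\partial_e\Phi=\beta_0+\sum_{1\le|I|<m}\beta_I1_{\{\min_{i\in I}a_i>0\}}\quad\text{on }\Omega .$$

The continuous function $\Phi-\beta_0\langle e,\cdot\rangle-\sum\beta_I(\min_{i\in I}a_i)^+$ is then constant on every line parallel to $e$. It is affine on the convex set where all $a_j<0$, and this set contains a half-line of every such line. Hence it is affine everywhere. But

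$$(\min_{i\in I}a_i)^+=\max\big(0,\max_{i\in I}(-a_i)\big)-\max_{i\in I}(-a_i)$$

has order at most $|I|$. So $\Phi$ would have order below $m$, a contradiction.

Call an independent set $I$ *reduced* if there is no $j\notin I$ with $a_j\in\operatorname{span}\{a_i:i\in I,\ i>j\}$. Suppose that $|I|=m$ and such a $j$ exists. Apply assertion 2 of Proposition 2 to this dependence. It expresses $S_I$ through terms of lower degree and terms $S_{(I\cup\{j\})\setminus\{i\}}$ with $i>j$. The latter sets are independent and have a smaller sum of indices. After finitely many steps, all terms of degree $m$ in $\partial_e\Phi$ belong to reduced sets. By the preceding paragraph one of them, say $I=\{i_1<\dots<i_m\}$, has a nonzero coefficient.

Put $W_r=\operatorname{span}(a_{i_r},\dots,a_{i_m})$ and $W_{m+1}=\{0\}$. Since $I$ is reduced, $a_j\in W_r$ implies $j\ge i_r$. An affine function that vanishes on the flat $\{a_i=0,\ i\in I\}$ belongs to $W_1$. We can therefore choose an affine map $z(t)$ with $a_{i_r}(z(t))=t_r$ for all $r$, and with $a_j(z(0))\ne0$ whenever $a_j\notin W_1$.

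For small $\varepsilon$ and $t\in Z_\varepsilon$, all $|a_j(z(t))|$ are at least $c\varepsilon^{4m}$. The signs are thus constant on the stated ball. Moreover, $\operatorname{sgn}a_j(z(t))$ does not depend on $t$ if $a_j\notin W_1$, and it is a fixed multiple of $\operatorname{sgn}t_r$ if $a_j\in W_r\setminus W_{r+1}$. Each $S_J(z(t))$ is therefore, up to sign, a monomial in the $\operatorname{sgn}t_r$.

The full monomial arises only from a set $J=\{j_1,\dots,j_m\}$ with $a_{j_r}\in W_r\setminus W_{r+1}$. In that case $a_{i_r}\in\operatorname{span}(a_{j_r},\dots,a_{j_m})$ and $j_r,\dots,j_m\ge i_r$. Since $J$ is reduced, this forces $i_r\in J$ for every $r$. Hence $J=I$, and the full monomial has a nonzero coefficient. □

### 2.3 A representation of the maximum

For $0<\alpha<\beta$ put

$$H_{\alpha,\beta}(t)=\frac1\pi\Big(\frac t{t^2+\alpha^2}-\frac t{t^2+\beta^2}\Big),\qquad\chi_{\alpha,\beta}(u)=\mathrm e^{-\alpha|u|}-\mathrm e^{-\beta|u|}.$$

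The function $H_{\alpha,\beta}$ is a difference of conjugate Poisson kernels. It is odd, has the sign of $t$, and satisfies

$$\int\mathrm e^{\mathrm iut}H_{\alpha,\beta}(t)\,dt=\mathrm i\operatorname{sgn}(u)\chi_{\alpha,\beta}(u),\qquad\|H_{\alpha,\beta}\|_1=\frac2\pi\ln\frac\beta\alpha. \tag{6}$$

The function $\chi_{\alpha,\beta}$ is the Fourier transform of a difference of two Cauchy distributions.

A *profile* is a function of the form

$$\psi(y)=\int(\mathrm e^{\mathrm iry}-1)\hat\psi(r)\,dr,\qquad[\psi]:=\int|r|^{1/2}|\hat\psi(r)|\,dr<\infty .$$

Its conjugate $\psi^*$ is obtained by replacing $\hat\psi$ with $-\mathrm i\operatorname{sgn}(r)\hat\psi$. Thus $[\psi^*]=[\psi]$ and $\psi^{**}=-\psi$.

With $\chi=\chi_{\varepsilon,1/\varepsilon}$, define profiles $U,V$ by $\hat U=-\chi/(2\pi r^2)$ and $\hat V=\chi/(2\pi\mathrm ir)$. They and their conjugates are real and vanish at zero. Direct computation gives

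$$U'(y)=V(y)=\frac1\pi\Big(\arctan\frac y\varepsilon-\arctan\varepsilon y\Big),$$

$$(U^*)'(y)=-\frac1\pi\int_0^\infty\frac{\chi(r)\cos ry}r\,dr,\qquad(U^*)''=(V^*)'=H_{\varepsilon,1/\varepsilon}.$$

Since $0\le\chi(r)\le\min(\mathrm e^{-\varepsilon|r|},|r|/\varepsilon)$, we have $[U],[V]\le2\varepsilon^{-1/2}$. The formulas also give

$$\operatorname{Lip}U+\|U''\|_1+\|V'\|_1\le C,\qquad\operatorname{Lip}U^*+\|(U^*)''\|_1+\|(V^*)'\|_1\le CL, \tag{7}$$

$$\begin{aligned}|V(y)-\tfrac12\operatorname{sgn}y|&\le\sqrt{\varepsilon/|y|}+\min(1,\varepsilon|y|),\\ \big|U(y)-\tfrac12|y|\big|&\le2\sqrt{\varepsilon|y|}+\min(|y|,\varepsilon y^2).\end{aligned} \tag{8}$$

**Proposition 4** *For every $j\ge0$ there are finite signed measures $\mu_0,\mu_1$ on $\{\theta\in R^{j+1}:\sum_i\theta_i=1\}$ with*

$$M_0:=\int\|\theta\|_1\,d|\mu_0|\le CL^{2\lfloor j/2\rfloor},\qquad M_1:=\int\|\theta\|_1\,d|\mu_1|\le CL^{2\lceil j/2\rceil-1},$$

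*such that, for $\psi\in\{U,V\}$ and all $y=(y_0,\dots,y_j)$,*

$$\Big|\psi(\max_iy_i)-\int\psi(\langle\theta,y\rangle)\,d\mu_0-\int\psi^*(\langle\theta,y\rangle)\,d\mu_1\Big|\le C\sqrt{\varepsilon\|y\|_\infty}. \tag{9}$$

*Proof* Put $\eta=\varepsilon^3$, $H=H_{\eta,1/\eta}$ and $K(\tau)=\frac12(H(\tau-1)-H(\tau))$. The function $H_1(\tau)=\tau H(\tau)$ has total variation at most $4/\pi$, and

$$2\tau K(\tau)=H(\tau-1)+H_1(\tau-1)-H_1(\tau).$$

Together with (6), this gives $\int(1+|\tau|)|K(\tau)|\,d\tau\le CL$. Also $\int K=0$.

Let $\psi$ be one of $U,V,U^*,V^*$, and let $a,b$ be real numbers. By (6) and Fubini's theorem,

$$\int\psi^*((1-\tau)a+\tau b)K(\tau)\,d\tau=\frac{\operatorname{sgn}(b-a)}2\int\chi_{\eta,1/\eta}(r(b-a))(\mathrm e^{\mathrm irb}-\mathrm e^{\mathrm ira})\hat\psi(r)\,dr .$$

We have

$$|1-\chi_{\eta,1/\eta}(u)|\,|\mathrm e^{\mathrm iu}-1|\le2(1-\mathrm e^{-\eta|u|})+|u|\mathrm e^{-|u|/\eta}\le3\sqrt{\eta|u|}.$$

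The preceding integral therefore differs from $\frac12\operatorname{sgn}(b-a)(\psi(b)-\psi(a))$ by at most $3\varepsilon\sqrt{|b-a|}$. Consequently,

$$\Big|\psi(\max(a,b))-\frac{\psi(a)+\psi(b)}2-\int\psi^*((1-\tau)a+\tau b)K(\tau)\,d\tau\Big|\le3\varepsilon\sqrt{|b-a|}. \tag{10}$$

The same inequality holds for $\min(a,b)$ with $-K$ in place of $K$.

We now use induction on $j$. For $j=0$, take the unit mass as $\mu_0$ and take $\mu_1=0$. To pass to $j+1$, apply (9) with $\max(y_0,y_{j+1})$ in place of $y_0$. For fixed $\theta$, the argument of the profile is the maximum or the minimum, according to the sign of $\theta_0$, of

$$a=\theta_0y_0+\sum_{i=1}^j\theta_iy_i,\qquad b=\theta_0y_{j+1}+\sum_{i=1}^j\theta_iy_i .$$

Apply (10) inside both integrals. This splits $\theta_0$ into $(1-\tau)\theta_0$ and $\tau\theta_0$. The sum of the coefficients remains one, and their $\ell_1$ norm grows by a factor of at most $1+2|\tau|$.

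The integral term in (10) turns $\psi$ into $\psi^*$, and $\psi^*$ into $-\psi$. The new measures therefore satisfy

$$M_0'\le M_0+CLM_1,\qquad M_1'\le M_1+CLM_0,$$

which gives the stated powers. Since $\|\theta\|_1\ge1$, the additional error is at most $C\varepsilon(M_0+M_1)\sqrt{\|y\|_\infty}\le C\sqrt{\varepsilon\|y\|_\infty}$. □

## 3 Piecewise linear integrands: problem analysis

We first approximate an integrand by ridge functions. For $t\ge0$ put

$$R_\varepsilon(t)=\sqrt\varepsilon\,t+\min(t,\varepsilon t^2).$$

This function is increasing and 3-Lipschitz, and $R_\varepsilon(Ct)\le C^2R_\varepsilon(t)$ for $C\ge1$.

**Proposition 5** *Let $\Phi$ be piecewise linear of order at most $m$, and let $\kappa=\kappa(m,k)$. There is a mixture $\Phi_\varepsilon=\int f_\theta\,\mu(d\theta)$ of $k$-ridge functions, with $\mu$ a finite signed measure, such that*

$$\int(|f_\theta(0)|+\operatorname{Lip}f_\theta)\,d|\mu|\le CL^\kappa,\qquad|\Phi(z)-\Phi_\varepsilon(z)|\le CR_\varepsilon(1+|z|).$$

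*For $k=1$, write $f_\theta(z)=\phi_\theta(\langle e_\theta,z\rangle)$ with $|e_\theta|=1$. Then also $\int\operatorname{Var}(\phi_\theta')\,d|\mu|\le CL^\kappa$, where $\operatorname{Var}$ denotes total variation.*

*Proof* With $Y=\max_{i\ge1}(b_i-b_0)$ we have

$$\max(b_0,\dots,b_m)=b_0+\tfrac12Y+\tfrac12|Y| .$$

Here $Y$ is a maximum of $m$ affine functions. By induction, $\Phi$ is an affine function plus a linear combination of functions $|\max(b_1,\dots,b_q)|$ with $q\le m$. The affine part and the terms with $q\le k$ are already $k$-ridge.

For $q>k$, replace the absolute value by $2U$. Then apply Proposition 4 with

$$j=q-k,\qquad y_0=\max(b_1,\dots,b_k),\qquad y_i=b_{k+i}\quad(1\le i\le j).$$

The quantity $\langle\theta,y\rangle$ is the maximum or the minimum of the $k$ affine functions $\theta_0b_r+\sum_{i\ge1}\theta_ib_{k+i}$, $r\le k$. It is thus $k$-ridge. Its Lipschitz constant and its modulus at zero are at most $C\|\theta\|_1$.

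By (7), the integrals in the assertion are at most $C(M_0+LM_1)\le CL^{2\lceil j/2\rceil}\le CL^\kappa$. The error bound follows from (8) and (9). □

To show that the power $\kappa$ is necessary, we construct a measure whose projections all cancel to this order.

**Proposition 6** *Let $m,k\ge1$, and let $\varepsilon$ be small. There is a signed measure $\sigma=\sigma_1\otimes\dots\otimes\sigma_m$ supported on $Z_\varepsilon$ with the following properties.*

1. *Each $\sigma_r$ has an odd density that is nonnegative on $(0,\infty)$ and bounded by $\varepsilon^{-4m}$. Moreover, $L/2\le\|\sigma_r\|\le L$.*
2. *The image of $\sigma$ under any linear map $B:R^m\to R^k$ has total variation at most $CL^{-\kappa(m,k)}\|\sigma\|$, where $C$ depends only on $m$.*

*Proof* Let $\sigma_r^0$ have the density $H_{\alpha,\beta}$ with $\alpha=\varepsilon^{4r-1}$ and $\beta=\varepsilon^{4r-2}$, and write $\chi_r=\chi_{\alpha,\beta}$. Then $\|\sigma_r^0\|=2L/\pi$. Let $\sigma_r$ be its restriction to $\varepsilon\alpha\le|t|\le\beta/\varepsilon$.

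The primitive $\frac1{2\pi}\ln\frac{t^2+\alpha^2}{t^2+\beta^2}$ of $H_{\alpha,\beta}$ shows that $\|\sigma_r-\sigma_r^0\|\le\varepsilon^2$. Together with $|H_{\alpha,\beta}(t)|\le1/|t|$, this gives assertion 1. It also gives $\|\sigma-\sigma^0\|\le m\varepsilon^2L^{m-1}\le C$ for $\sigma^0=\bigotimes_r\sigma_r^0$. Since $\kappa=\kappa(m,k)\le m$, it suffices to bound the total variation of the image of $\sigma^0$ by $CL^{m-\kappa}$.

For $\zeta\in R^k$, let $a_r(\zeta)$ be the $r$th component of $B^{\mathsf T}\zeta$. The Fourier transform of the image is

$$\mathrm i^m\prod_{r=1}^m\operatorname{sgn}a_r(\zeta)\ \prod_{r=1}^m\chi_r(a_r(\zeta)).$$

If some $a_r$ vanishes identically, so does this transform. Otherwise apply assertion 3 of Proposition 2 to the first product. The transform becomes a combination, with coefficients bounded in terms of $m$, of the functions

$$\prod_{r\in J}\big(\operatorname{sgn}(a_r)\chi_r(a_r)\big)\prod_{r\notin J}\chi_r(a_r),\qquad|J|\le\min(k,m),\quad|J|\equiv m\pmod2 .$$

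The identity also holds where some $a_r(\zeta)=0$, because $\chi_r(0)=0$.

Each of these functions is the Fourier transform of the image under $B$ of a complex product measure. Its factors have total variation at most $L$ for $r\in J$ and at most 2 for $r\notin J$. The two conditions on $J$ imply $|J|\le m-\kappa$, which proves the bound. □

**Proposition 7** *Let $\Phi$ be piecewise linear on $R^s$, of order $m\ge1$. There are a point $z_0$ and a number $c_\Phi\ne0$ such that the following holds for small $\varepsilon$ and $h=\varepsilon^{4m+1}$. There is a signed measure $\nu$, supported within distance $C\varepsilon$ of $z_0$, for which*

1. *$\|\nu\|\le2$, $\nu$ has a density bounded in modulus by $Ch^{-s}$, and $\nu$ annihilates affine functions;*
2. *$\int\Phi\,d\nu=c_\Phi h$;*
3. *$|\int f\,d\nu|\le ChL^{-\kappa(m,k)}\operatorname{Lip}f$ for every $k$-ridge $f$.*

*Proof* Take $e$, $z(\cdot)$ and $Q$ from Proposition 3. Let $z_0=z(0)$, and let $c_\Phi$ be the coefficient of the full monomial in $Q$. With $w$ uniformly distributed on the ball $|w|\le h$, define

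$$\int f\,d\nu=\frac1{\|\sigma\|}\,\mathsf E_w\int\big[f(z(t)+w+he)-f(z(t)+w)\big]\,\sigma(dt).$$

Assertion 1 follows from this formula, since $\sigma$ has total mass zero.

For $f=\Phi$ the bracket equals $hQ(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_m)$. The full monomial has $\sigma$-integral $\|\sigma\|$, and every other monomial has integral zero. This gives assertion 2.

For $k$-ridge $f$ and fixed $w$, the bracket is bounded by $h\operatorname{Lip}f$ and depends on at most $k$ linear forms in $t$. Proposition 6 gives assertion 3. □

The estimate of efficient sets needs a different argument, which uses the positivity of $P_G$.

**Proposition 8** *Let B.3 hold. Let $a_1,\dots,a_q$ be affine functions with fixed, linearly independent gradients and with constant terms in a fixed bounded set. Then the laws of $(\operatorname{sgn}a_1(\xi),\dots,\operatorname{sgn}a_q(\xi))$ under $F$ and $G$ differ in total variation by at most $C\sqrt{d_1(F,G)}$.*

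*Proof* Put $\delta=d_1(F,G)$ and $O=\{z:a_i(z)>0,\ i\le q\}$. Choose a smooth $\phi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\phi(2^jt)=1$ for $t>0$. Then

$$1_O=\sum_{\mathbf j\in\mathbb Z^q}\phi_{\mathbf j},\qquad\phi_{\mathbf j}(z)=\prod_{i=1}^q\phi(2^{j_i}a_i(z)).$$

Fix $\mathbf j$, and let $j_r$ be a largest component. We have $|(\mathsf E_F-\mathsf E_G)\mathrm e^{\mathrm i\langle\zeta,\xi\rangle}|\le2|\zeta|\delta$ for every $\zeta$. Fourier inversion in each factor of $\phi_{\mathbf j}$ therefore gives

$$|(\mathsf E_F-\mathsf E_G)\phi_{\mathbf j}|\le C\delta\,2^{j_r}.$$

Complete the $a_i$ to affine coordinates $a_1,\dots,a_s$. By B.3, the density of $P_F$ is at most $C\prod_{i\ne r}(1+|a_i|)^{-1-1/s}$. Integrating in these coordinates yields

$$\mathsf E_F\phi_{\mathbf j}\le C\,2^{-j_r}v,\qquad v=\prod_{i\le q,\ i\ne r}2^{-|j_i|/s}.$$

Since $\mathsf E_G\phi_{\mathbf j}\ge0$, we obtain

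$$(\mathsf E_F-\mathsf E_G)\phi_{\mathbf j}\le C\min(\delta2^{j_r},v2^{-j_r}).$$

The sum of the right side over all $j_r\in\mathbb Z$ is at most $C\sqrt{\delta v}$. The quantity $\sqrt v$ is summable over the remaining indices. Hence $P_F(O)-P_G(O)\le C\sqrt\delta$.

The same bound holds for all $2^q$ open orthants obtained by changing the signs of the $a_i$. These orthants carry all of $P_F$, and the assertion follows. □

## 4 Multiobjective problems: stability and empirical estimates

**Theorem 1** *Let A.1 and B.1 hold, let $1\le k\le s$, and put $\kappa=\kappa(m,k)$.*

1. *If $d_k(F,G)\le\delta$ with $0<\delta\le1/\mathrm e$, then all three quantities in (4) are at most $C\delta\ln^\kappa(1/\delta)$.*
2. *Let, moreover, A.2 and B.2 hold, and let $m\ge1$. Then for every sufficiently small $\delta>0$ there is an absolutely continuous $G$ with*
$$d_k(F,G)\le\delta,\qquad\sup_{\lambda\in\Lambda}|\varphi^\lambda(F)-\varphi^\lambda(G)|\ge c\,\delta\ln^\kappa(1/\delta).$$

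*Proof* Apply Proposition 5 to $\Phi_i$ and substitute $A_i(x)z+w_i(x)$. An affine substitution preserves the $k$-ridge property, and its coefficients are bounded on $X$. The expectations of the mixture under $F$ and $G$ thus differ by at most $CL^\kappa\delta$.

The approximation error is at most $C\sum_{j=1}^sR_\varepsilon(1+|z_j|)$. Each summand is 1-ridge and 3-Lipschitz, so

$$\mathsf E_GR_\varepsilon(1+|\xi_j|)\le\mathsf E_FR_\varepsilon(1+|\xi_j|)+3\int|F_j-G_j|\,dt. \tag{11}$$

The last integral is at most $\delta$. Put $\gamma=\min(1/2,p-1)$. For $t\ge1$ we have $R_\varepsilon(t)\le2\varepsilon^\gamma t^{1+\gamma}$. By B.1,

$$\mathcal E(F,G)\le CL^\kappa\delta+C\varepsilon^\gamma .$$

The choice $\varepsilon=\delta^{1/\gamma}$ proves assertion 1.

For assertion 2, let $\Phi_i$ have order $m$, and let $x^*$ minimize $\mathsf E_F\,g_i$ over $X$. Take $\nu$ from Proposition 7 for $\Phi_i$ and translate it by $T_ix^*$. By B.2 there is $c_1>0$ such that

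$$P_G=P_F-c_1\operatorname{sgn}(c_{\Phi_i})\,h^s\nu$$

is a probability measure for all small $\varepsilon$. Proposition 7 gives

$$d_k(F,G)\le C_1h^{s+1}L^{-\kappa},\qquad\min_X\mathsf E_G\,g_i\le\min_X\mathsf E_F\,g_i-c_1|c_{\Phi_i}|h^{s+1}.$$

The quantity $C_1h^{s+1}L^{-\kappa}$ is continuous in $\varepsilon$ and tends to zero. We may therefore choose $\varepsilon$ so that it equals $\delta$. Then $L$ is comparable to $\ln(1/\delta)$, and the two minima differ by at least $c\delta\ln^\kappa(1/\delta)$. Finally, let $\lambda$ tend to the $i$th unit vector. □

**Theorem 2** *Let A.2, A.3 and B.3 hold. Then, for every $G$,*

1. *$\Delta[\bar{\mathcal X}(F),\bar{\mathcal X}(G)]\le C\sqrt{d_1(F,G)}$;*
2. *if, moreover, the $f_i$ are Lipschitz on $X$, a bound of the same form holds for the images of these two sets under the map $x\mapsto(\mathsf E_F\,g_i(x,\xi))_{i=1}^l$.*

*Proof* Put $\delta=d_1(F,G)$. We claim that, for $x,x'\in X$,

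$$\big|(\mathsf E_F-\mathsf E_G)[g_i(x',\xi)-g_i(x,\xi)]\big|\le C\sqrt\delta\,|x-x'|. \tag{12}$$

For affine $\Phi_i$ the left side is zero. Otherwise put $v=T_i(x-x')$ and write, with one-sided directional derivatives,

$$\Phi_i(z-T_ix')-\Phi_i(z-T_ix)=\int_0^1\Phi_i'(z-T_ix+\tau v;v)\,d\tau .$$

By Proposition 3, $\Phi_i'(y;v)=\sum_I\langle c_I,v\rangle S_I(y)$ outside finitely many hyperplanes, with all $I$ independent. Both sides are bounded by $C|v|$ everywhere.

For fixed $\tau$, apply Proposition 8 to the functions $a_j(z-T_ix+\tau v)$, $j\in I$, whose constant terms are uniformly bounded. The expectations of the corresponding $S_I$ under $F$ and $G$ differ by at most $C\sqrt\delta$. The case $q=1$ shows that each exceptional hyperplane has $P_G$-measure at most $C\sqrt\delta$. Integration over $\tau$ proves (12).

By (5) and (12), any points attaining $\varphi^\lambda(F)$ and $\varphi^\lambda(G)$ are at distance at most $C\sqrt\delta/\rho$. Proposition 1 gives assertion 1. Assertion 2 follows because the objective map is Lipschitz. □

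*Remark 1* The square root cannot be improved, as is known from the one-dimensional theory. Let $g(x,z)=|z-x|$, let $X=[-1,1]$, and let $F$ be uniform on $[-1,1]$. Moving the mass of $(0,\eta)$ to the point $\eta$ gives $d_1=\eta^2/4$ and changes the solution set from $\{0\}$ to $[0,\eta]$.

Joint probability constraints with random right-hand side depend on the distribution function itself. The exponent (3) governs this case as well. Let $u_k(F,G)$ be the supremum of $|P_F(B)-P_G(B)|$ over intersections $B$ of at most $k$ closed half-spaces. Thus $u_1$ is the largest Kolmogorov distance between one-dimensional projections.

**Theorem 3** *Let $F$ have a finite first moment and bounded marginal densities. Let $1\le k\le s$ and $\kappa=\kappa(s,k)$.*

1. *If $u_k(F,G)\le\delta$ with $0<\delta\le1/\mathrm e$, then $\sup_t|F(t)-G(t)|\le C\delta\ln^\kappa(1/\delta)$.*
2. *Let, moreover, $P_F$ have a density bounded away from zero on some ball. Then for every small $\delta>0$ there is $G$ with $u_k(F,G)\le\delta$ and $\sup_t|F(t)-G(t)|\ge c\,\delta\ln^\kappa(1/\delta)$.*

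*Proof* The set $\{\|z\|_\infty\ge1/\delta\}$ has measure at most $C\delta$ under both distributions. At the cost of $C\delta$ we may therefore assume $\|t\|_\infty\le1/\delta$. Let $E$ be the union of this set and the slabs $|z_i-t_i|\le\delta$, $i\le s$. Then $P_F(E)+P_G(E)\le C\delta$.

Put $\varepsilon=\delta^3$ and $Y=\max_i(z_i-t_i)$. Outside $E$ we have $\delta<|Y|\le2/\delta$. By (8), $1_{\{z\le t\}}$ differs there from $\frac12-V(Y)$ by at most $C\delta$.

Apply Proposition 4 to $V(Y)$ with $j=s-k$, grouping the first $k$ terms as in Proposition 5. Outside $E$ the resulting mixture differs from $V(Y)$ by at most $C\delta$. By (7) it is bounded by $CL^\kappa$ everywhere, so $E$ contributes at most $CL^\kappa\delta$ to the error.

Every function in the mixture has the form $\psi(\pm Y')$, where $\psi\in\{V,V^*\}$ and $Y'$ is a maximum of $k$ affine functions. The distribution functions of $Y'$ under $F$ and $G$ differ by at most $\delta$. Hence the expectations of $\psi(\pm Y')$ differ by at most $\|\psi'\|_1\delta$. The total is at most $C(M_0+LM_1)\delta\le CL^\kappa\delta$, which proves assertion 1.

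For assertion 2, take $\sigma$ from Proposition 6 with $m=s$, translated to the centre $t$ of the ball. For a suitable $c_1>0$ and small $\varepsilon$, the measure $P_G=P_F+c_1\varepsilon^{4s^2}\sigma$ is a probability measure. We have

$$|F(t)-G(t)|=2^{-s}c_1\varepsilon^{4s^2}\|\sigma\|,\qquad u_k(F,G)\le C\varepsilon^{4s^2}\|\sigma\|L^{-\kappa}.$$

Choose $\varepsilon$ so that the last bound equals $\delta$. Again $L$ is comparable to $\ln(1/\delta)$. □

We return to empirical estimates. The next theorem transfers a one-dimensional rate to the multiobjective problem. The rate is needed only for each fixed direction, and the sample may be dependent.

**Theorem 4** *Let A.2 and B.1 hold, and put $\kappa=2\lfloor m/2\rfloor$. Let $F^N$ be a random distribution function such that, for some $\delta_N\in(0,1/\mathrm e]$,*

$$\mathsf E\int|F_\theta(t)-F^N_\theta(t)|\,dt\le\delta_N\quad\text{for every unit vector }\theta .$$

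1. *Then $\mathsf E\,\mathcal E(F,F^N)\le C\delta_N\ln^\kappa(1/\delta_N)$.*
2. *If, moreover, A.3 holds, then $\Delta[\bar{\mathcal X}(F),\bar{\mathcal X}(F^N)]^2$ is dominated by a random variable with expectation at most $C\delta_N\ln^\kappa(1/\delta_N)$.*

*Proof* Use Proposition 5 with $k=1$. Under A.2 a change of $x$ only translates the ridge functions, so their directions and Lipschitz constants do not depend on $x$. The proof of Theorem 1, including (11), then gives

$$\mathcal E(F,G)\le\int\!\!\int|F_\theta(t)-G_\theta(t)|\,dt\,\bar\mu(d\theta)+C\varepsilon^\gamma .$$

Here $\bar\mu$ is a nonnegative measure on the unit sphere, of mass at most $CL^\kappa$, that does not depend on $G$. Put $G=F^N$, take expectations and choose $\varepsilon=\delta_N^{1/\gamma}$. Assertion 2 follows from (5) and Proposition 1. □

*Remark 2* Let $F^N$ come from a pairwise independent sample from $F$, and suppose $P_F\{|\xi|\ge t\}\le Ct^{-\vartheta}$ for $t>0$. Then

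$$\mathsf E|F_\theta(t)-F_\theta^N(t)|\le C\min\big((1+|t|)^{-\vartheta},\ N^{-1/2}(1+|t|)^{-\vartheta/2}\big).$$

Integration gives $\delta_N=CN^{-1/2}$ for $\vartheta>2$ and $\delta_N=CN^{1/\vartheta-1}$ for $1<\vartheta<2$. Under A.2 this recovers, up to the logarithm, the polynomial rates stated by Kaňková (2016), without (2) and without full independence.

## 5 Applications: two special examples

**1. Linear recourse.** Let $\Phi(t)=\min\{\langle q,y\rangle:Wy=t,\ y\ge0\}$, and suppose that the dual polyhedron $D=\{u:W^{\mathsf T}u\le q\}$ is nonempty and bounded. Then $\Phi$ is the support function of $D$. Recall that a zonotope is a finite Minkowski sum of segments, possibly degenerate.

**Corollary 1** *Let $l=1$ and $g_1(x,z)=f(x)+\Phi(z-Tx)$ with $f$ continuous, and let B.1 and B.2 hold. The optimal value $\varphi$ satisfies $|\varphi(F)-\varphi(G)|\le Cd_1(F,G)$ for all $G$ if and only if $D$ is a zonotope. Otherwise its modulus of continuity at $F$ is at least $c\,\delta\ln^2(1/\delta)$ for small $\delta$.*

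*Proof* The support function of a zonotope is a finite sum of 1-ridge functions, which gives the Lipschitz bound.

Conversely, let $\Phi$ have order at most one. Then it is an affine function plus $\sum\beta_j|a_j|$, with distinct hyperplanes $\{a_j=0\}$. Convexity across each hyperplane gives $\beta_j\ge0$. Passing to the limit in $\Phi(t)=\Phi(rt)/r$ as $r\to\infty$ removes all constant terms, so $D$ is a zonotope. Every other $D$ therefore has $m\ge2$, and Theorem 1 applies. □

Simple recourse corresponds to a box $D$. At the other extreme, suppose that a single recourse action must cover the largest of $s$ shortages, so that $\Phi(t)=\max(0,t_1,\dots,t_s)$.

This function has order $s$. Indeed, its derivative along $(1,\dots,1)$ is $1-2^{-s}\prod_r(1-\operatorname{sgn}t_r)$. On $Z_\varepsilon\subset R^s$ with small $\varepsilon$, the sign of any given affine function is constant or equals $\pm\operatorname{sgn}t_r$ for some $r$. So this derivative cannot have degree below $s$ in such signs, and Proposition 3 gives $m=s$. The exact modulus with respect to $d_1$ is $\delta\ln^{2\lfloor s/2\rfloor}(1/\delta)$.

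**2. Replication by basket options.** Consider approximating a piecewise linear payoff $\Phi$ on a ball $B$ by

$$a(z)+\sum_j\beta_j(\langle\theta_j,z\rangle-t_j)^+,\qquad|\theta_j|=1,$$

where $a$ is affine and the sum is finite. Let $\mathcal N(\tau)$ be the infimum of the gross position $\sum|\beta_j|$ over all approximations with uniform error at most $\tau$.

The same quantity is the weight norm of a ReLU network with one hidden layer, which controls its approximation rates [see e.g., Siegel (2023)]. It is known that exact representation can require an infinite norm [Ongie et al. (2020), McCarty (2023)]. Our estimates give the rate of divergence.

**Corollary 2** *Let $\Phi$ have order $m\ge1$, and let $B$ be a sufficiently large ball about the origin. Then, for all small $\tau>0$,*

$$c\ln^{2\lfloor m/2\rfloor}(1/\tau)\le\mathcal N(\tau)\le C\ln^{2\lfloor m/2\rfloor}(1/\tau).$$

*Proof* Use Proposition 5 with $k=1$ and $\varepsilon=c\tau^2$, so that the error on $B$ is at most $\tau/2$. On $B$, each $f_\theta$ is an affine function plus $\int(\langle e_\theta,z\rangle-t)^+\,d\phi_\theta'(t)$, with $t$ ranging over a fixed bounded interval. We obtain a measure of total variation at most $CL^{\kappa(m,1)}$ on a compact set of pairs of directions and thresholds. A sufficiently fine discretization gives the upper bound.

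For the lower bound, let $B$ contain the point $z_0$ of Proposition 7 in its interior. Integrating the error of an approximation against $\nu$ gives

$$|c_\Phi|h\le2\tau+ChL^{-\kappa(m,1)}\sum_j|\beta_j| .$$

Choose $\varepsilon$ so that $h=4\tau/|c_\Phi|$. □

## 6 Conclusion: discussion

The marginals alone do not control a stochastic program. For piecewise linear integrands and a finite moment of order above one, the family of all one-dimensional projections does, up to a power of the logarithm. For random right-hand sides and positive continuous densities, Theorem 1 gives the exact power for every recourse function and every dimension of projection. Under the convexity and density assumptions of Theorem 2, efficient sets lose no logarithm.

Only even powers occur, and the two halves of the proof explain this in different ways. In the upper bound, each eliminated argument of a maximum conjugates the profile, and two conjugations restore it up to sign. In the lower bound, a product of $m$ signs of linear forms on $R^k$ reduces to products of at most $k$ signs, and the reduction preserves parity.

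The constants depend on the dimension and on the recourse function, and we have not estimated that dependence. We have also kept the feasible set fixed. Random second-stage costs and random recourse matrices generally lead outside A.1 and are not treated here.
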